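# A General Runtime Bound for Adaptive Selection of Fitness Functions with Arbitrarily Many Values

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the EA+RL method, a learning agent chooses the fitness function of an evolutionary algorithm during the run. Existing analyses concern particular benchmarks. We prove a bound for arbitrary real-valued functions on a search space of at most $2^N$ points with symmetric mutation. Suppose that the Metropolis algorithm, with weights given by an unknown nondecreasing rescaling of the target or of one of $K$ auxiliary functions, finds an optimum within $H$ expected generations from every start. Suppose also that these weights have at most $k$ different binary orders of magnitude. We give a new agent that then finds an optimum in $\tilde O((K+1)H^4k^6N^2)$ expected generations. It keeps one individual, only compares fitness values, and knows neither $H$ nor $k$. The bound does not depend on the number of fitness values, which may be $2^N$. The agent's expected runtime is also at most a constant times that of plain hill climbing from its worst start. Lower bounds show that monotonicity, the condition on every start, and the dependence on $k$ and $K$ cannot be dropped.**

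## I. Introduction

The EA+RL method [2] uses reinforcement learning to choose, in each generation, between the target fitness function and several auxiliary ones. Its first runtime analysis is due to Buzdalov, Buzdalova and Shalyto [1]. They set two goals: the method should profit from a supporting function, and obstructive functions should not harm it. Their long-term aim was a theory that covers classes of problems.

This paper gives such a result for a new agent within the same scheme. We assume nothing about the shape of the landscape. A function counts as supporting if *some monotone rescaling of it* makes the Metropolis algorithm fast from every start. The rescaling is unknown. It may flatten some ranges of values and make others steep, so trying all temperatures does not cover it.

The main difficulty is the number of states. In [1], the agent's state is the current fitness value. A real-valued function may have exponentially many values, and then there is no time to learn about each of them. Our agent builds its own states from the values it meets. Its runtime depends on how many different weights a good rescaling needs, and not on how many values the function has.

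The agent is not the Q-learning rule of [1], and we claim nothing about that rule. The exponents in our bound are large, and we do not claim that they are optimal.

## II. Previous Results and Motivation

### A. EA+RL Method

In [1], the evolutionary algorithm is a hill climber. It mutates its only individual and accepts the offspring if the selected fitness function does not decrease. Greedy Q-learning selects the function. With OneMax as the target and its negation as an obstructive function, the expected runtime is $\Theta(N\log N)$.

### B. Previous Results

Later analyses cover the (1+1) EA on the same problem [3], XdivK [4], and Jump [5], [6]. Related results concern a reinforcement learning hyper-heuristic on LeadingOnes [7] and a hyper-heuristic that alternates between improving and worsening moves [8]. All of these use the structure of the benchmark.

General bounds for tabular reinforcement learning [9], [10] assume Markovian states and grow with the number of states. A fitness value is usually not a Markovian state, because it hides the individual. With hidden states, learning can take exponential time [11].

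The closest algorithms come from statistical physics. The Wang–Landau algorithm [12] lowers the weights of frequently visited energy ranges. For a fixed finite partition, there are results on termination and convergence [13], [14], and exit time estimates for a three-state model [15]. Adaptive binning [16] and nested sampling [17] choose the ranges during the run. Frequency fitness assignment [18] penalizes frequent fitness values in evolutionary algorithms. We know of no bound for any of these methods that compares it with the best rescaling on an arbitrary landscape.

We take the penalty on visited ranges from [12], and optimistic initial values and delayed updates from [9], [10]. Comparison of Dirichlet forms and induced chains are standard tools [19].

### C. Motivation

The target in the application behind [1] is a measured running time, which is noisy, quantized and platform dependent. Such a function can have very many values and no meaningful scale. Tiny differences may deserve to be ignored in one range and be decisive in another.

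A natural remedy is to group values into bins, learn a weight for each bin, and then split the bins at the values just seen. However, the agent cannot tell which of these values matter. Keeping them all makes the number of bins grow by a large factor in every round.

Our main new step is a rule for discarding almost all of them. For each weight, the agent keeps only the values seen during the *last* period that ended with a reduction of that weight. For every good monotone rescaling, one of these few periods reveals something new with high probability (Lemma 5). The number of bins therefore grows only additively.

## III. Model Problem and Algorithm

### A. Problem

Let $S$ be a search space with $|S|\le 2^N$. Mutation turns $x$ into $y$ with probability $q(x,y)$, where $q(x,y)=q(y,x)$. One-bit mutation and standard bit mutation are examples.

The functions $h_0,h_1,\dots,h_K\colon S\to\mathbb R$ are arbitrary, and $f=h_0$ is the target. Let $S^*\ne S$ be the nonempty set of optima. Normally these are the maximizers of $f$, but the upper bounds hold for any such set. The *runtime* $T$ is the number of generations until a point of $S^*$ is first evaluated. The *worst-start runtime* of an algorithm is the maximum of $E[T]$ over all initial individuals.

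Given weights $w\colon S\to(0,\infty)$, the Metropolis algorithm accepts the offspring $y$ of $x$ with probability $\min\{1,w(y)/w(x)\}$. Let $H(w)$ be its worst-start runtime.

A *scaling* of $h$ is a weight function $w=G\circ h$ with $G$ positive and nondecreasing. Its *resolution* is the number of distinct values of $\lfloor\log_2 w\rfloor$. The resolution is at most the number of values of $w$, and at most $\log_2(\max w/\min w)+2$.

### B. Algorithm

The agent keeps a set $\Pi=\{\pi_1<\dots<\pi_p\}$ of observed values of a function $h$. The *bin* of $x$ is

$$b(x)=|\{i:\pi_i\le h(x)\}|\in\{0,\dots,p\}.$$

Each bin has an integer *height* $Q(b)$. Algorithm 1 has two parameters $\kappa$ and $\tau$, both powers of two, and starts from the current individual $x$.

**Algorithm 1** Attempt$(h,\kappa,\tau)$

```
L ← κ·log₂(8τ);   M ← 64τ²(N + 12⌈log₂(4τL)⌉) + 1
Π ← {h(x)}
repeat κ times                                   // a round
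    Q(b) ← L for b = 0,…,|Π|;   D₁,…,D_L ← ∅
    while Q(0) > 0 do                            // an epoch
        n₁,…,n_L ← 0;   D ← {h(x)}
        repeat                                   // a generation
            j ← Q(b(x));   n_j ← n_j + 1
            y ← Mutate(x);   D ← D ∪ {h(y)}
            x ← y with probability min{1, 2^(Q(b(y)) − j)}
        until n_j = M
        decrease Q(b) by 1 for the smallest b with Q(b) = j
        D_j ← D                                  // overwrite the old D_j
    end while
    Π ← Π ∪ D₁ ∪ … ∪ D_L
```

We say that an epoch *ends at height* $j$ if $n_j$ reaches $M$. The update keeps $Q$ nondecreasing in $b$, so all heights are positive while a round lasts. During an epoch, the algorithm is the Metropolis algorithm with weights $2^{Q(b(\cdot))}$.

This fits the EA+RL scheme, by the threshold representation familiar from slice sampling [20]. Before mutation, draw an integer $Z\ge0$ with $\Pr[Z\ge i]=2^{-i}$. Let $\theta$ be the lower end of the first bin of height at least $Q(b(x))-Z$, with $\theta=-\infty$ for bin 0. A hill climbing step with the fitness function $\min\{h,\theta\}$ then has exactly the required acceptance probabilities.

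The full *agent* removes the parameters by the usual doubling and time sharing. Let $c_i=(K+1)i^22^i$. In stage $i=1,2,\dots$, it does the following.

1. It runs the hill climber on $f$ for $c_i$ generations.
2. For each $h\in\{h_0,\dots,h_K\}$ and all $\kappa,\tau\in\{1,2,4,\dots,2^{i-1}\}$, it runs Attempt$(h,\kappa,\tau)$ for at most $2^i$ generations.

The individual is never reset. The agent needs only $N$, $K$, and comparisons between values of the same function.

## IV. Main Result

**Theorem 1.** *Let mutation be symmetric. Let $w$ be any scaling of any of $h_0,\dots,h_K$, with resolution $k$ and worst-start runtime $H=H(w)<\infty$. From every initial individual, the agent satisfies*

$$E[T]=O\big((K+1)\,H^4k^6N^2\log^8(2HkN)\big).\tag{1}$$

*Independently of this, $E[T]=O(H_0)$, where $H_0$ is the worst-start runtime of the hill climber on $f$. The implied constants are absolute.*

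*Proof:* We first turn the runtime $H$ into an inequality between quadratic forms. We then show that large jumps in the weights can be shortened. This lets us approximate $w$ with the current bins, except on the levels of $w$ that $\Pi$ has not met. The Learning Lemma shows that certain epochs must meet such a level or an optimum. Finally, we show that every round saves one of these epochs.

### A. Good Weights

For $U\subseteq S$, positive weights $w$ on $U$, and $\varphi\colon U\to\mathbb R$, put

$$A_w(\varphi)=\sum_{x\in U}w(x)\varphi(x)^2,$$

$$\mathcal E_w(\varphi)=\frac12\sum_{x,y\in U}q(x,y)\min\{w(x),w(y)\}\big(\varphi(x)-\varphi(y)\big)^2+\sum_{x\in U}w(x)\,q(x,S\setminus U)\,\varphi(x)^2 .$$

Let $P$ be the substochastic matrix of the Metropolis algorithm on $U$, killed when it generates an offspring outside $U$. It is self-adjoint for the inner product weighted by $w$, and $\mathcal E_w(\varphi)=\langle\varphi,(I-P)\varphi\rangle_w$. The form $\mathcal E_w$ is nondecreasing in $w$, and $\mathcal E_{cw}=c\,\mathcal E_w$.

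We call $w$ *$\tau$-good on $U$* if $A_w(\varphi)\le\tau\,\mathcal E_w(\varphi)$ for all $\varphi$.

**Lemma 1.**

*(a) If $H(w)<\infty$, then $w$ is $H(w)$-good on $S\setminus S^*$.*

*(b) If $w$ is $\tau$-good on $U$, then it is $\tau$-good on every $U'\subseteq U$.*

*(c) If $w$ is $\tau$-good on $U$ and $cw\le w'\le\lambda cw$ on $U$ for some $c>0$, then $w'$ is $\lambda\tau$-good on $U$.*

*Proof:* (a) The row sums of the nonnegative matrix $(I-P)^{-1}=\sum_tP^t$ are the expected runtimes, so its eigenvalues are at most $H(w)$. Hence every eigenvalue of $I-P$ is at least $1/H(w)$.

(b) Extend $\varphi$ from $U'$ to $U$ by zero. This preserves $A_w$ and does not increase $\mathcal E_w$, since $\min\{w(x),w(y)\}\le w(x)$.

(c) We have $A_{w'}\le\lambda cA_w\le\lambda\tau c\,\mathcal E_w\le\lambda\tau\,\mathcal E_{w'}$. ∎

### B. Shortening Large Jumps

**Lemma 2.** *Let $w$ be $\tau$-good on $U$ and let $\Gamma\ge6\tau$. Split $U$ into an ordered list of blocks. Suppose that $w'/w$ is constant on each block. Suppose also that, for both $w$ and $w'$, every weight in a later block is at least $\Gamma$ times every weight in an earlier block. Then $w'$ is $4\tau$-good on $U$.*

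*Proof:* Fix $\varphi$ and a block $B$. Apply the inequality for $w$ to $\varphi\mathbf 1_B$, and multiply it by the value of $w'/w$ on $B$. The left side becomes $\sum_{x\in B}w'(x)\varphi(x)^2$. The right side is $\tau$ times the sum of three parts:

1. the terms of $\mathcal E_{w'}(\varphi)$ for pairs inside $B$ and for exits from $B$ to $S\setminus U$;
2. the pairs joining $B$ to earlier blocks, which contribute at most $\Gamma^{-1}\sum_{x\in B}w'(x)\varphi(x)^2$;
3. the pairs with $x\in B$ and $y$ in a later block, each of which contributes $q(x,y)w'(x)\varphi(x)^2$.

In the third part, $w'(x)=\min\{w'(x),w'(y)\}\le w'(y)/\Gamma$. Hence

$$w'(x)\varphi(x)^2\le2\min\{w'(x),w'(y)\}\big(\varphi(x)-\varphi(y)\big)^2+\frac2\Gamma\,w'(y)\varphi(y)^2 .$$

Sum over all blocks and use $\sum_xq(x,y)=1$. This gives

$$A_{w'}(\varphi)\le\tau\Big(2\,\mathcal E_{w'}(\varphi)+\frac3\Gamma A_{w'}(\varphi)\Big).$$

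Since $3\tau/\Gamma\le1/2$, the claim follows. ∎

### C. Approximation by Bins

Let $w$ be the scaling in Theorem 1, and let $h$ be the function it scales. Take the smallest powers of two with $\kappa\ge k$ and $\tau\ge2H$. Until Section IV-F we consider Attempt$(h,\kappa,\tau)$.

Replace $w$ by $2^{\lfloor\log_2w\rfloor}$. It is now a scaling with at most $\kappa$ values, all powers of two. By Lemma 1 it is $\tau$-good on $S\setminus S^*$.

A *level* is the set of all points with a given value of $w$. Points in higher levels have larger values of $h$. A level is *known* if $\Pi$ contains the $h$-value of one of its points. Let $U$ be the set of non-optimal points in known levels. The set $U$ is fixed during a round and is used only in the analysis.

**Lemma 3.** *There is a nondecreasing map $\gamma\colon\{0,\dots,|\Pi|\}\to\{0,\dots,L\}$, determined by $\Pi$ and $w$, such that $u(x)=2^{\gamma(b(x))}$ is $32\tau^2$-good on $U$.*

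*Proof:* Let $w_1<\dots<w_r$ be the weights of the known levels. Give these levels new weights by

$$w'_1=1,\qquad w'_{i+1}/w'_i=\min\{8\tau,\;w_{i+1}/w_i\}.$$

The new weights are powers of two and are at most $(8\tau)^\kappa=2^L$. Cut the known levels into blocks wherever $w_{i+1}/w_i>8\tau$. Lemmas 1(b) and 2 show that $w'$ is $4\tau$-good on $U$.

Put $\gamma(0)=0$. For $b\ge1$, let $2^{\gamma(b)}$ be the new weight of the level of $\pi_b$.

A point of $U$ in bin 0 belongs to the lowest known level, so $u=w'=1$ there. Now take $x\in U$ in a bin $b\ge1$. No known level lies strictly between the level of $\pi_b$ and that of $x$, because such a level would give an element of $\Pi$ strictly between $\pi_b$ and $h(x)$. Thus $u\le w'\le8\tau u$ on $U$, and Lemma 1(c) applies. ∎

### D. Learning Lemma

At the start of an epoch, call a height $j$ *critical* if there is an integer $d$ such that

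$$Q(b)\ge\gamma(b)-d-1\ \text{ for all }b,\qquad Q(b)\le\gamma(b)-d\ \text{ whenever }Q(b)=j.\tag{2}$$

Up to a common factor, the agent's weights are then at least $u$ everywhere, and at most $2u$ at height $j$.

An epoch *fails* if it ends at a critical height although its initial individual and all its offspring lie in $U$.

**Lemma 4 (Learning Lemma).** *Conditional on everything before it, an epoch fails with probability at most $L\,2^{N/2}\exp\big(-(M-1)/(64\tau^2)\big)$.*

*Proof:* We may assume that the epoch starts in $U$. Fix a critical height $j$ and an integer $d$ satisfying (2). Put

$$v(x)=2^{Q(b(x))},\qquad c=2^{-d-1},\qquad Y=\{x\in U:Q(b(x))=j\}.$$

If $Y$ is empty, the epoch cannot fail at height $j$. Otherwise, $v\ge cu$ on $U$, and $v=2^j\le2cu$ on $Y$. By Lemma 3, every $\varphi\colon U\to\mathbb R$ satisfies

$$\mathcal E_v(\varphi)\ge c\,\mathcal E_u(\varphi)\ge\frac{c\,A_u(\varphi)}{32\tau^2}\ge\frac{2^j}{64\tau^2}\sum_{y\in Y}\varphi(y)^2.\tag{3}$$

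Let $P$ be the killed Metropolis chain on $U$ with weights $v$. For $y,y'\in Y$, let $R(y,y')$ be the probability that this chain, started at $y$, returns to $Y$ before being killed and first does so at $y'$. Reversing paths shows that $R$ is symmetric, since $P$ is reversible and $v$ is constant on $Y$.

Given $\psi\colon Y\to\mathbb R$, let $\varphi(x)$ be the expected value of $\psi$ at the first visit to $Y$ from $x$. Here time 0 counts as a visit, and the value is zero if there is no visit. Then $\varphi=\psi$ on $Y$. Moreover, $(I-P)\varphi$ vanishes outside $Y$ and equals $(I-R)\psi$ on $Y$. Therefore

$$\mathcal E_v(\varphi)=2^j\langle\psi,(I-R)\psi\rangle .$$

By (3), the largest eigenvalue of $R$ is at most $1-1/(64\tau^2)$. Since $R$ is symmetric with nonnegative entries, this eigenvalue is its Euclidean operator norm.

A failure at height $j$ requires $M$ visits to $Y$ before the chain is killed. This has probability at most

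$$\max_{y\in Y}(R^{M-1}\mathbf 1)(y)\le\|R\|^{M-1}\sqrt{|Y|}\le2^{N/2}e^{-(M-1)/(64\tau^2)}.$$

A union bound over the $L$ heights finishes the proof. ∎

### E. Every Round Saves a Critical Epoch

Call an epoch *saved* if it is the last epoch of its round to end at its height. The values added to $\Pi$ are exactly those of the saved epochs. The agent cannot recognize critical heights, but the following deterministic fact makes this unnecessary.

**Lemma 5.** *In every round, some saved epoch ends at a critical height.*

*Proof:* Suppose that epoch $e$ ends at height $j_e$ and lowers bin $b_e$. Give it the score

$$d_e=\gamma(b_e)-j_e .$$

Let $d$ be the largest score in the round, and let $e$ be the last epoch with this score. The final epoch of the round ends at height 1, so $d\ge-1$.

We first show that $e$ is saved. After $e$, all bins $b\le b_e$ have heights below $j_e$. A later epoch ending at height $j_e$ would therefore lower a bin $b>b_e$. Since $\gamma$ is nondecreasing, its score would be at least $d$. This contradicts the choice of $e$.

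Next we check (2) at the start of $e$. If a bin $b$ has not been lowered in this round, then $\gamma(b)-Q(b)=\gamma(b)-L\le0\le d+1$. If it was last lowered in epoch $e'$, then $\gamma(b)-Q(b)=d_{e'}+1\le d+1$. This proves the first condition.

If $Q(b)=j_e$, then $b\ge b_e$, because $b_e$ is the smallest bin of that height. Hence $\gamma(b)-Q(b)\ge\gamma(b_e)-j_e=d$, which is the second condition. ∎

### F. Runtime Analysis

Suppose that no epoch of the attempt fails. By Lemma 5, every round has a saved epoch that sees a point outside $U$. Either this point is optimal, or its level was unknown and becomes known at the end of the round. Initially at most $\kappa-1$ levels are unknown. Hence an optimum is evaluated within the $\kappa$ rounds.

We now bound the length of the attempt. An epoch has at most $L(M-1)+1$ generations. Since $L\ge3$, it records at most $LM$ values. A round therefore adds at most $L^2M$ values to $\Pi$, and the number of bins in any round is at most

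$$2+(\kappa-1)L^2M\le\kappa L^2M .$$

Every epoch lowers a bin, and each bin is lowered at most $L$ times in a round. The attempt thus has at most $\kappa^2L^3M$ epochs, and its number of generations is at most

$$B=\kappa^2L^4M^2=O\big(H^4k^6N^2\log^6(2HkN)\big).$$

Write $m=N+12\lceil\log_2(4\tau L)\rceil$. We have $M\le65\tau^2m$, $\kappa\le L$, $m\le e^{m/2}$, and $e^{m/2}\ge2^{N/2}(4\tau L)^6$. By Lemma 4, the probability that some epoch fails is at most

$$\kappa^2L^4M\,2^{N/2}e^{-m}\le65\,\tau^2L^6\,2^{N/2}e^{-m/2}\le\frac{65}{4096}<\frac1{16}.$$

So, from any individual, the attempt finds an optimum within $B$ generations with probability at least $15/16$.

Consider the full agent. Stage $i$ has at most $2c_i$ generations, and $2c_i\le c_{i+1}\le8c_i$. Suppose that every stage $i\ge i_0$ succeeds with conditional probability at least $15/16$. Then

$$E[T]\le\sum_{i\le i_0}2c_i+\sum_{t\ge1}16^{-t}\cdot2\cdot8^tc_{i_0}=O(c_{i_0}).\tag{4}$$

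Every stage with $2^i\ge B$ runs Attempt$(h,\kappa,\tau)$ to completion. Taking $i_0=\lceil\log_2B\rceil$ in (4) proves (1).

For the second claim, let $i_0$ be the first stage with $c_{i_0}\ge16H_0$. By Markov's inequality, the hill climbing part of each stage from $i_0$ on succeeds with probability at least $15/16$.

- If $i_0>1$, then $c_{i_0}<128H_0$, and (4) gives $E[T]=O(H_0)$.
- If $i_0=1$, the first hill climbing part takes at most $H_0$ expected generations and fails with probability at most $H_0/c_1$. After such a failure, $O(c_1)$ expected generations remain. Again $E[T]=O(H_0)$. ∎

**Remark.** The proof used the runtime $H(w)$ only through Lemma 1(a). Thus (1) holds for every $H\ge1$ such that $w$ is $H$-good on $S\setminus S^*$.

## V. Consequences

Mutation is symmetric throughout this section. For OneMax with one-bit mutation, the second claim of Theorem 1 gives $O(N\log N)$ with any set of auxiliary functions. The first claim has the following consequences.

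### A. Unknown Quantization

**Corollary 1.** *Let $g$ be nondecreasing, and let $g\circ h_j$ take at most $k$ values. If the hill climber on $g\circ h_j$ has worst-start runtime $H$, then (1) holds.*

*Proof:* Give the $i$-th smallest value of $g\circ h_j$ the weight $\Lambda^i$. This is a scaling of resolution at most $k$. As $\Lambda\to\infty$, the killed Metropolis matrix tends to that of the hill climber. The expected runtimes $(I-P)^{-1}\mathbf 1$ converge as well, so $H(w)\le2H$ for large $\Lambda$. ∎

The hill climber on $h_j$ itself may get stuck, and the agent is not told which values $g$ merges.

### B. Measured Objectives

**Corollary 2.** *Let $F\colon S\to\{0,\dots,k-1\}$, and let the hill climber on $F$ have worst-start runtime $H$ for the maximizers of $F$. Suppose that the agent is given only*

$$h(x)=\psi\big(F(x)+\xi(x)\big),$$

*where $\psi$ is an unknown strictly increasing function and $\xi\colon S\to[-c,c]$ is arbitrary but fixed. For constant $c$, the agent evaluates a maximizer of $F$ within $\tilde O(H^{8c+4}k^6N^2)$ expected generations.*

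*Proof:* As in Corollary 1, the weights $\Lambda^F$ are $2H$-good for large $\Lambda$. Put $\Gamma=12H$. Lemma 2, with the level sets of $F$ as blocks, shows that $\Gamma^F$ is $8H$-good. By Lemma 1(c), $\Gamma^{F+\xi}$ is $8H\Gamma^{2c}$-good. It is a scaling of $h$ with resolution at most $(k+2c)\log_2\Gamma+2$. The remark after Theorem 1 now applies. ∎

So whenever hill climbing solves a problem with polynomially many values in polynomial worst-start time, the agent solves it in polynomial time from comparisons alone. This remains true under any fixed error of at most a constant number of units and any distortion of scale.

The gain can be exponential. Take $F=\text{OneMax}$ with one-bit mutation and $8\mid N$. Let $\xi=1$ when $F$ is even and $\xi=-1$ otherwise, and let $\psi(t)=2^{Nt}$. Every string with an even number of ones is a strict local maximum of $h$, so the hill climber gets stuck.

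Now run the Metropolis algorithm with weights $e^{\beta h}$, $\beta\ge0$, from the all-zero string, and put $s=3N/4$.

- If $\beta2^{Ns}\ge1$, each move out of the layer with $s$ ones is accepted with probability at most $e^{1-2^N}$.
- Otherwise, each move among strings with fewer than $s$ ones is rejected with probability at most $2^{-N}$. The algorithm then follows the unbiased random walk, which needs $2^{\Omega(N)}$ steps to reach $s-1$ ones.

Every fixed temperature thus takes exponential time, whereas Corollary 2 gives a polynomial bound for the agent.

### C. Policies of the Original Agent

**Corollary 3.** *Let $f$ take at most $k$ integer values and change by at most one under mutation. Consider a policy that, at fitness $s$, selects $f$ with probability $p(s)\ge1/2$ and the obstructive function $-f$ otherwise. If this policy has worst-start runtime $H$, then (1) holds.*

*Proof:* By continuity we may assume that $p(s)<1$ for all $s$, at the cost of a factor 2 in $H$. Define a scaling by $w(s)/w(s-1)=p(s)/(1-p(s))$. The chain of the policy is reversible for $\mu(s)=w(s)/p(s)$, and $w\le\mu\le2w$.

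Its Dirichlet form has the same terms as $\mathcal E_w$ between different fitness values. In the remaining terms, $\mu$ replaces $w$. The form is therefore at most $2\mathcal E_w$. The argument of Lemma 1(a) gives $A_w\le A_\mu\le2H\mathcal E_w$, and the remark after Theorem 1 applies. ∎

## VI. On the Necessity of the Assumptions

The following lower bounds apply to algorithms that see exact values and have unlimited memory. Parts (a) and (b) use purpose-built search spaces with symmetric mutation. They adapt the combination lock idea from reinforcement learning [11].

**Theorem 2.**

*(a) Every start. There are targets with $N=O(m)$ and $O(m)$ values, and a common starting point, with the following property. From this point, the hill climber on a nondecreasing transformation of each target succeeds within $O(m^2)$ generations with probability at least $1/2$. Yet every black-box algorithm needs at least $2^{m-1}$ expected evaluations on one of the targets.*

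*(b) Resolution. There are targets with $N=O(m)$, each having a scaling with $H=O(m^2)$ and $k=O(m2^m)$, with the following property. Every algorithm that starts at a specified point and creates individuals only by mutation needs at least $2^{m-2}$ expected evaluations on one of them. In particular, no such algorithm achieves $\mathrm{poly}(H,N)\,k^{1-\varepsilon}$ for a constant $\varepsilon>0$.*

*(c) Monotonicity. If $g$ in Corollary 1 may first increase and then decrease, then $2^{N-1}$ expected evaluations can be necessary with $K=1$, $k=N+1$ and $H\le N^2$.*

*(d) Number of functions. For $K\le2^N$, at least $K/2$ expected evaluations can be necessary with $k=N+1$ and $H=O(N\log N)$.*

*Proof:* (a) Take points $a_u$ for binary words $u$ with $|u|\le m$, and points $b_u$ for $|u|<m$. Their values are $f(b_u)=2|u|$ and $f(a_u)=2|u|+1$. With $\delta=1/(8m)$, put

$$q(a_u,b_u)=q(b_u,a_{u1})=\frac14,\qquad q(a_u,a_{u0})=\frac\delta4 .$$

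Extend $q$ symmetrically and put the remaining probability on loops. For $z\in\{0,1\}^m$, obtain the target $f_z$ by raising the leaf $a_z$ above all other values. Let $g_z$ merge the values $2i$ and $2i+1$ exactly when $z_{i+1}=1$, and be strictly increasing otherwise.

The hill climber on $g_z\circ f_z$ never returns to a smaller depth. Suppose that it is at $a_u$ with $|u|=i<m$.

- If $z_{i+1}=0$, it rejects $b_u$ and moves to $a_{u0}$ after $O(m)$ expected generations.
- If $z_{i+1}=1$, it leaves $\{a_u,b_u\}$ after $O(1)$ expected generations. It goes to $a_{u1}$, except with probability $2\delta/(1+2\delta)\le2\delta$.

From the root $a_\emptyset$, it thus reaches a leaf in $O(m^2)$ expected generations. This leaf is $a_z$ with probability at least $3/4$. Markov's inequality gives the first assertion.

The targets differ only in which of the $2^m$ leaves is raised. For uniformly random $z$, any algorithm needs at least $2^{m-1}$ expected evaluations to find that leaf.

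(b) Above the leaves of the tree from (a), attach an inverted binary tree of depth $m$. Its edges have mutation probability $1/4$, and its values increase by one at each step towards its single top point.

Take $2^m$ copies of this structure. Join the top of each copy to the root of the next, again with probability $1/4$. Shift the values so that each copy lies entirely above the previous one. The optima are one secret leaf in each copy and the top of the last copy. They all receive a common largest value.

In each copy, use the transformation from (a) for its secret leaf. From any start, the hill climber reaches a root or an optimum in $O(m^2)$ expected generations. From a root, it finds the secret leaf of that copy with probability at least $3/4$. Otherwise it proceeds to the next root or to an optimum. Each such pass takes $O(m^2)$ expected generations, so the worst-start runtime is $O(m^2)$. The proof of Corollary 1 turns this hill climber into the required scaling.

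Now start any mutation-based algorithm at the first root, and choose the secret leaves independently and uniformly. Within $2^{m-1}$ evaluations, it cannot reach the last top point, which is more than $2^m$ mutations away. Until it evaluates a secret leaf, it behaves as it would with no leaf raised. By a union bound, it evaluates a secret leaf in this time with probability at most $1/2$. Its expected number of evaluations is therefore at least $2^{m-2}$.

(c) Use one-bit mutation on $\{0,1\}^N$. Let $h_1(x)$ be the integer with binary representation $x$, and let $f$ be the indicator of a uniformly random string $z$. The length of the longest common prefix of $x$ and $z$ is a unimodal function of $h_1(x)$, because its superlevel sets are nested intervals. It has $N+1$ values, and the hill climber on it has worst-start runtime at most $N^2$. However, $h_1$ carries no information about $z$.

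(d) Let $h_j$ count the agreements with $z_j$, for distinct strings $z_1,\dots,z_K$. Let $f$ be the indicator of a uniformly chosen $z_j$. Hill climbing on that $h_j$ takes $O(N\log N)$ expected generations, but the index $j$ can be found only by evaluating the candidates. ∎

## VII. Conclusion

For symmetric mutation, we obtained a general form of both goals set in [1], with runtimes compared to worst-start benchmarks. Obstructive functions cost at most a constant factor over plain hill climbing. If some function has a fast monotone scaling of polynomial resolution, then the agent runs in polynomial time for polynomially many auxiliary functions. It needs only comparisons, and the number of fitness values does not enter the bound.

Two questions remain open. The optimal exponent of the resolution lies between 1 and 6, and we do not know whether the dependence on $H$ can be made linear. Also, the agent handles different auxiliary functions by time sharing. It would be useful to compete with scalings that combine several real-valued functions at once.
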